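# Why Does One Graph Prompt Suffice? A Short Proof from a Fixed-Point Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph prompting adapts a frozen graph neural network by changing its input. The central guarantee of Wang, Sun and Cheng (2025) says that, for a non-linear GCN with full-rank weights, a GPF or All-in-One prompt can give any graph exactly the embedding that a downstream task requires. Their argument describes the range of the node embeddings at every layer. We show that no such description is needed. **First**, we prove the full guarantee from one norm inequality and one application of Brouwer's fixed point theorem. **Second**, we use the same inequality to treat rank-deficient weights and attention layers. **Third**, we give small examples that explain the hypotheses and show that a simplification in the original argument fails from the second layer on.

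## 1 Introduction

A pre-trained graph neural network can be reused without changing its weights. One attaches a small learnable object, called a prompt, to the input graph and trains only that object. GPF (Fang et al., 2023) adds one vector to all node features. All-in-One (Sun et al., 2023) inserts a few extra nodes.

How much can so few parameters do? For linear models, Fang et al. (2023) showed that a prompt vector reproduces the effect of any graph operation on the pooled embedding. Wang et al. (2025) extended this to non-linear GCNs with full-rank weights. This guarantee is their main result, stated as their Theorems 3 and 4 and given one joint proof. That proof rests on five lemmas (their Lemmas 1–4 and 9), which split the rows of the embedding matrix into two classes and reparametrize the prompt at each layer. We know of no other proof for non-linear GCNs.

This paper replaces those lemmas by a comparison with the same graph after its original features are erased. **First**, on the erased graph the model is an invertible function of the prompt, and restoring the features moves the output by a bounded amount. The guarantee follows at once (Section 3). **Second**, the comparison needs no rank condition and survives attention, so it also yields an error bound and an extension to GAT (Section 4). **Third**, we test the hypotheses on graphs with at most three nodes (Section 5). We do not revisit the results of Wang et al. on batches of graphs and error distributions (their Theorems 6–8).

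## 2 Background

**Graph Model.** We use the model of Wang et al. (2025, Appendix A.2). Features are row vectors in $\mathbb R^d$. On a graph with $N$ nodes and feature matrix $H_0\in\mathbb R^{N\times d}$, an $n$-layer GCN computes

$$
H_\ell=\sigma(SH_{\ell-1}W_\ell)\quad(1\le \ell\le n),\qquad F_\theta=w^\top H_n. \tag{1}
$$

- The weights $W_\ell\in\mathbb R^{d\times d}$ are frozen.
- The diffusion matrix $S\in\mathbb R^{N\times N}$ depends on the edges, is entrywise nonnegative, and has no zero column. The adjacency matrix with self-loops, normalized or not, is an example.
- The pooling vector $w\in\mathbb R^N$ has positive entries, as in sum or mean pooling.
- The activation is the entrywise Leaky-ReLU $\sigma(t)=\max(t,\alpha t)$ with $0<\alpha\le1$. The case $\alpha=1$ is the linear model.

The conditions on $S$ and $w$ are the ones used in their Lemma 3 and in their proof of Theorems 3 and 4.

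**GPF and All-in-One.** Let $G$ have feature matrix $X$. GPF adds a vector $p\in\mathbb R^d$ to every row of $X$. All-in-One appends $k\ge1$ token nodes. Its parameters are the token features and the *wiring*, meaning the links among tokens and between tokens and $G$. We fix an arbitrary wiring, give one token the feature $p$, and give the other tokens the feature $0$.

In both cases the prompted graph $P_p(G)$ has feature matrix

$$
H_0=\tilde X+c\,p, \tag{2}
$$

where $c$ is a nonzero column vector of zeros and ones. For GPF, $\tilde X=X$ and $c=\mathbf 1$. For All-in-One, $\tilde X$ is $X$ padded with zero rows and $c$ marks the chosen token. From now on $N$, $S$ and $w$ refer to the prompted graph. They do not depend on $p$. We write

$$
f(p)=F_\theta(P_p(G)).
$$

**Motivations.** Each ingredient of our proof has a precedent. Wang et al. (2025) already use the positive homogeneity of $\sigma$ to carry a rank-one matrix through a layer. Comparing a piecewise affine map with its homogeneous part is a standard method (Gowda, 1996). For ReLU networks, Hertrich et al. (2023, proof of Proposition 2.3) observe that erasing the biases changes the output by a bounded amount. Froese et al. (2025) and Myrisiotis (2026) use that fact in studying surjectivity. It is classical that a bounded continuous perturbation of the identity is onto, and Jiang and Haghtalab (2025, Theorem 3.1) apply this to networks with pre-layer normalization. Our fixed-point step is the same as theirs.

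What we add is the observation that *the node features of $G$ can be treated as biases*. Once they are erased, the whole graph contributes only one positive scalar.

## 3 Why Does One Prompt Suffice? A Fixed-Point Perspective

### 3.1 Perspective from the Erased Graph

Let $h$ be the network with the graph removed:

$$
h_0=p,\qquad h_\ell=\sigma(h_{\ell-1}W_\ell),\qquad h(p)=h_n .
$$

Define two numbers that do not depend on $p$:

$$
\lambda=w^\top S^nc,\qquad R=\|w\|\,\|S\|^n\,\|X\|_{\mathrm F}\prod_{\ell=1}^n\|W_\ell\| .
$$

Here $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

If $X=0$, every node carries a nonnegative multiple of $h_\ell$ at layer $\ell$, and $f=\lambda h$ exactly. For general $X$, Lemma 1 in Appendix A.2 shows that $f$ stays within distance $R$ of $\lambda h$, however large the prompt is. The remaining question is: *can a bounded disturbance make the prompt miss a target?*

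### 3.2 Reaching the Bridge Set

**Definition 1 (Bridge Set; Wang et al., 2025).** Let $C(G)\in\mathbb R^d$ be the embedding that the downstream task requires for $G$. The bridge set of $G$ is $B_G=\{G' : F_\theta(G')=C(G)\}$.

**Theorem 1 (Theorems 3 and 4 of Wang et al., 2025).** *Let $G$ be any graph. Let the prompt be GPF, or All-in-One with any number of tokens and any fixed wiring. There is a $p$ with $P_p(G)\in B_G$ in each of the following cases:*

1. *every $W_\ell$ has full row rank, and $C(G)\in\mathbb R^d$ is arbitrary;*
2. *the model is linear, the weights are arbitrary, and $B_G$ is nonempty.*

The proof is in Appendix A.3.1. The condition $B_G\neq\emptyset$ in case 2 is plainly necessary. Wang et al. have it throughout, through their standing assumption that $F_\theta$ maps the set of all graphs onto $\mathbb R^d$. Case 1 does not need that assumption, since it proves it.

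## 4 The Error of a Graph Prompt in Other Models

### 4.1 Bounding the Error without Full Rank

The cone $K_\theta=h(\mathbb R^d)$ depends only on the model. It determines the best error up to $R$.

**Theorem 2.** *For arbitrary weights, the minimum $\epsilon=\min_p\|f(p)-C(G)\|$ is attained, and*

$$
\bigl|\epsilon-\operatorname{dist}(C(G),K_\theta)\bigr|\le R .
$$

*In particular $\epsilon\le\zeta(\theta)\kappa(G)$, where*

$$
\zeta(\theta)=\max\Bigl(1,\prod_\ell\|W_\ell\|\Bigr),\qquad
\kappa(G)=\|C(G)\|+\|w\|\,\|S\|^n\|X\|_{\mathrm F}.
$$

The proof is in Appendix A.3.2. The product bound is the statement of Theorem 5 of Wang et al., which leaves $\zeta$ and $\kappa$ unspecified. Example 2 concerns the particular factors proposed in their appendix.

### 4.2 Extending the Guarantee from GCN to GAT

In an attention model such as GAT (Veličković et al., 2018), layer $\ell$ replaces $S$ in (1) by a row-stochastic matrix $S_\ell$. Row $i$ of $S_\ell$ is supported on node $i$ and its neighbors, and is a continuous function of their current embeddings.

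**Theorem 3.** *For an attention model in which every $W_\ell$ has full rank, GPF maps any graph $G$ into $B_G$ for some $p$. The same holds for All-in-One with a suitable wiring.*

The proof is in Appendix A.3.3. The corresponding result of Wang et al., their Theorem 9, concerns All-in-One only and also chooses the wiring.

## 5 Examples

All examples use GPF, $d=2$, mean pooling, and graphs whose only edges are self-loops, so that $S=I$.

### 5.1 On Inverting the Model Layer by Layer

**Example 1.** Take two nodes with features $(1,-1)$ and $(-1,1)$, and let

$$
\alpha=\tfrac12,\qquad W_1=I,\qquad W_2=\begin{pmatrix}4&-5\\-5&4\end{pmatrix}.
$$

For $p=(t,t)$ with $|t|\le1$, the first node has embedding $(1+t,\frac{t-1}2)$ after one layer and $\frac12(13+3t,\,-7-3t)$ after two. The second node has the same entries in reverse order. Hence $f(t,t)=(\frac32,\frac32)$ for all $|t|\le 1$.

So $f$ need not be injective, even with invertible weights. Lemmas 2–4 of Wang et al. simplify $H_n$ to a fixed matrix plus $(S^nc)\,p'$, with $p'$ in bijection with $p$. That form would make $f$ injective, so it fails here. Their Lemma 9, which supports the simplification, covers only one activation followed directly by pooling. Our proof does not use this form.

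### 5.2 On the Rank Condition

**Example 2.** Take one layer with $\alpha<1$ and $W_1=\begin{pmatrix}1&-1\\0&0\end{pmatrix}$, and two nodes with features $(\pm1,0)$. Masking all features gives the target $C(G)=0$. Since $\sigma(t)+\sigma(-t)=(1-\alpha)|t|$, the coordinates of $f(p)$ sum to

$$
\tfrac{1-\alpha}{2}\bigl(|p_1+1|+|p_1-1|\bigr)\ge1-\alpha .
$$

No prompt reaches the target. Thus neither the rank condition in Theorem 1 nor the term $R$ in Theorem 2 can be dropped. It also follows that no bound proportional to $\|C(G)\|$ holds for all rank-deficient models. This includes the bound $\sin(\Phi/2)\|C(G)\|$ in the appendix of Wang et al.

### 5.3 On the Activation

Wang et al. work with Leaky-ReLU and mention the sigmoid as a similar case. A sigmoid model has positive outputs, so it violates their surjectivity assumption. The guarantee also fails for it, even when $B_G\ne\emptyset$.

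**Example 3.** Use the sigmoid $s$, with $W_1=I$ and $W_2=m\begin{pmatrix}1&-2\\-2&1\end{pmatrix}$ for $m>0$. Let $G$ be a single node. If its first-layer embedding is $(a,b)$, its output is $(s(u),s(v))$ with $2u+v=-3mb<0$, whatever the prompt.

Let $C(G)$ be the embedding of three nodes with features $(m,-m)$, $(m,-m)$ and $(-m,m)$. As $m\to\infty$, it tends to $(\frac23,\frac13)=(s(\ln2),s(-\ln2))$, where $2u+v=\ln 2>0$. For large $m$, no prompt reaches it.

## 6 Conclusion

As a function of its prompt, a Leaky-ReLU GCN is a positive multiple of an ordinary feed-forward network plus a bounded term. Full-rank weights make that network invertible, and a bounded continuous term cannot make it miss a target. This proves the guarantee for both prompt designs at every depth. The proof shows that a prompt exists and makes no claim about finding it by gradient descent.

## References

- Brouwer, L. E. J. (1911). Über Abbildung von Mannigfaltigkeiten. *Mathematische Annalen* 71, 97–115.
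- Fang, T., Zhang, Y., Yang, Y., Wang, C., and Chen, L. (2023). Universal prompt tuning for graph neural networks. *NeurIPS*. arXiv:2209.15240.
- Froese, V., Grillo, M., and Skutella, M. (2025). Complexity of injectivity and verification of ReLU neural networks. *COLT*.
- Gowda, M. S. (1996). An analysis of zero set and global error bound properties of a piecewise affine function via its recession function. *SIAM Journal on Matrix Analysis and Applications* 17.
- Hertrich, C., Basu, A., Di Summa, M., and Skutella, M. (2023). Towards lower bounds on the depth of ReLU neural networks. *SIAM Journal on Discrete Mathematics* 37.
- Jiang, H., and Haghtalab, N. (2025). On surjectivity of neural networks: Can you elicit any behavior from your model? arXiv:2508.19445.
- Myrisiotis, D. (2026). The complexity of ReLU network surjectivity. arXiv:2612.24241.
- Sun, X., Cheng, H., Li, J., Liu, B., and Guan, J. (2023). All in One: Multi-task prompting for graph neural networks. *KDD*.
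- Veličković, P., Cucurull, G., Casanova, A., Romero, A., Liò, P., and Bengio, Y. (2018). Graph attention networks. *ICLR*.
- Wang, Q., Sun, X., and Cheng, H. (2025). Does graph prompt work? A data operation perspective with theoretical analysis. *ICML*. arXiv:2410.01635.

## Appendix A: Analysis and Proofs

**Reading Guideline.** The whole proof of the main theorem is Lemma 1 together with A.3.1. The only outside result it uses is stated in A.1.

### A.1 Preliminaries

**Brouwer's fixed point theorem** (Brouwer, 1911). *Every continuous map from a closed ball in $\mathbb R^d$ to itself has a fixed point.*

### A.2 The Fundamental Lemma

**Lemma 1 (Erasing the Features).** *For arbitrary weights, $\lambda>0$, and*

$$
\|f(p)-\lambda h(p)\|\le R\qquad\text{for all }p\in\mathbb R^d .
$$

*Proof.* Put $c_\ell=S^\ell c$. Since $S$ is nonnegative with no zero column, each $c_\ell$ is nonnegative and nonzero. Hence $\lambda=w^\top c_n>0$.

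Because $\sigma(at)=a\sigma(t)$ for $a\ge0$, the matrices $c_\ell h_\ell$ obey the same recursion as the $H_\ell$:

$$
c_\ell h_\ell=\sigma(c_\ell h_{\ell-1}W_\ell)=\sigma\bigl(S\,(c_{\ell-1}h_{\ell-1})\,W_\ell\bigr).
$$

Subtract this from (1). As $\sigma$ is 1-Lipschitz,

$$
\|H_\ell-c_\ell h_\ell\|_{\mathrm F}\le\|S\|\,\|W_\ell\|\,\|H_{\ell-1}-c_{\ell-1}h_{\ell-1}\|_{\mathrm F}. \tag{3}
$$

By (2), $\|H_0-c_0h_0\|_{\mathrm F}=\|X\|_{\mathrm F}$. Iterating (3) and using $f(p)-\lambda h(p)=w^\top(H_n-c_nh_n)$ gives the bound. ∎

### A.3 Proofs of the Theorems

#### A.3.1 Proof of Theorem 1

Put $y=C(G)$. We must solve $f(p)=y$.

*Case 1.* Each $W_\ell$ is invertible, $\sigma$ is a homeomorphism of $\mathbb R$, and $\lambda>0$. So $\lambda h$ has a continuous inverse $g:\mathbb R^d\to\mathbb R^d$. Define the continuous map

$$
T(z)=y+z-f(g(z)).
$$

Since $z=\lambda h(g(z))$, Lemma 1 gives $\|T(z)-y\|\le R$ for every $z$. Thus $T$ maps the closed ball of radius $R$ about $y$ into itself, and it has a fixed point $z$. The equation $T(z)=z$ says that $f(g(z))=y$, so $p=g(z)$ works.

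*Case 2.* This is the linear computation of Fang et al. (2023). Put $W=W_1\cdots W_n$. Every output of the linear model lies in the row space of $W$, so $B_G\ne\emptyset$ gives $y=vW$ for some $v$. Since $f(p)=(w^\top S^n\tilde X+\lambda p)W$, the prompt $p=(v-w^\top S^n\tilde X)/\lambda$ works. ∎

#### A.3.2 Proof of Theorem 2

The map $f$ is affine on each of finitely many closed polyhedra that cover $\mathbb R^d$. Its image is therefore a finite union of closed polyhedra, so the minimum is attained.

By Lemma 1, $\|f(p)-C(G)\|$ and $\|\lambda h(p)-C(G)\|$ differ by at most $R$. Since $\lambda h(p)=h(\lambda p)$, the image of $\lambda h$ is $K_\theta$. Taking infima over $p$ proves the first inequality. Finally $0\in K_\theta$, so $\epsilon\le\|C(G)\|+R\le\zeta(\theta)\kappa(G)$. ∎

#### A.3.3 Proof of Theorem 3

For GPF, $c=\mathbf 1$. For every $p$ we have $S_\ell\mathbf 1=\mathbf 1$ and $\|S_\ell\|\le\|S_\ell\|_{\mathrm F}\le\sqrt N$. The proof of Lemma 1 therefore applies with $c_\ell=\mathbf 1$, with $\lambda=w^\top\mathbf 1$, and with $\sqrt N$ in place of $\|S\|$. The map $f$ is still continuous, so case 1 of A.3.1 applies unchanged.

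For All-in-One, link the chosen token only to itself. Its final embedding is $h(p)$, and no other embedding depends on $p$. So $f$ is a constant plus a positive multiple of $h$, and is onto. ∎

### A.4 Further Discussion

**Unequal widths.** Case 1 uses only a continuous *right* inverse of $\lambda h$. It therefore holds for rectangular weights whenever each map $x\mapsto xW_\ell$ is onto. This is full row rank when the weights are written as acting on column vectors. Injective layers do not suffice, as Example 2 shows after its second input coordinate is deleted.

**Biases and other activations.** Suppose we add biases, or replace $\sigma$ in (1) by a continuous function at bounded distance from it, and keep $h$ unchanged. The right side of (3) then gains a constant independent of $p$. Lemma 1 holds with a larger $R$, and case 1 of Theorem 1 follows as before.
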